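\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,geometry,times,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\bh}{\hat{\beta}_{\lambda}}

\title{\textbf{Out-of-Distribution Generalization via Simplicity:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that agree on the training distribution can behave very differently outside it. Ge, Wang, Tang and Jin (2025) showed that regularized maximum likelihood nevertheless generalizes out of distribution when the true model is the simplest one that fits the source domain. They bounded the target excess risk in a \emph{constant-gap} regime and, by a second and longer argument, in a \emph{vanishing-gap} regime.

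We give one short, self-contained proof of both bounds, with the same assumptions, regularization parameters and confidence level. The constant-gap bound follows from one localization and the first-order optimality condition. The vanishing-gap bound is a special case of it, because the assumptions of that regime already force a constant gap and an invertible Fisher information. It also follows that a smaller regularization parameter attains the rate $\tilde O(1/n)$ in the vanishing-gap regime.
\end{abstract}

\section{Introduction}

Under covariate shift, source data need not identify a model. The source loss may have many global minimizers, only one of which predicts correctly on the target domain. \citet{ge2025} proposed that the correct one is singled out by a simplicity measure $R$. They proved that the maximum likelihood estimator (MLE) regularized by $R$ then achieves out-of-distribution (OOD) generalization. The target excess risk is $\tilde O(1/n)$ if the true parameter $\bs$ is simpler than the other source minimizers by a fixed gap. It is $\tilde O(n^{-1+2/(3\tau)})$ if the gap is replaced by the inequality $\|\beta_0-\bs\|\le (R(\beta_0)-R(\bs))^{\tau}$, with $\tau\ge 9$, for the source minimizers $\beta_0$ that are nearly as simple as $\bs$.

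The original proofs use sixteen auxiliary statements. The first proof confines the estimator to balls of radius $O(1)$, $\tilde O(n^{-1/4})$ and $\tilde O(n^{-1/2})$ in turn, and then to an ellipsoid around a Newton step. The second covers a tube around the manifold of minimizers by normal slices, transfers the concentration inequalities to each slice, controls perturbations of the pseudoinverse, and repeats the local analysis slice by slice. We show that one lemma, one linearized equation and one elementary inequality suffice.

\paragraph{Our contributions.} The simplification has two parts.
\begin{enumerate}
\item \textbf{One equation replaces the shrinking balls and the ellipsoid.} Once the estimator is near $\bs$, its error $u$ satisfies $\cI_S u=-q-e$. Here $\cI_S$ is the source Fisher information, $q$ is the gradient of the objective at $\bs$, and $e$ is small compared with $u$. Reading this equation in the Euclidean norm and then in the target seminorm gives the constant-gap bound (Theorem~\ref{thm:gap}).

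\item \textbf{The vanishing-gap theorem is a substitution into the constant-gap theorem.} The measure $R$ is Lipschitz on the set of source minimizers. Together with an exponent $\tau>1$, this forces an explicit gap (Proposition~\ref{prop:gap}). The vanishing-gap bound (Theorem~\ref{thm:nogap}) is what Theorem~\ref{thm:gap} gives when that gap is underestimated by a quantity of order $n^{-1/(3\tau)}$. No analysis on a manifold is needed.
\end{enumerate}

\subsection{Related Work}

\paragraph{OOD generalization under covariate shift}
\citet{shimodaira2000} studied weighted likelihood estimators asymptotically. \citet{ge2023} proved the finite-sample rate $\Tr(\cI_T\cI_S^{-1})/n$ for the MLE with a unique minimizer, and a lower bound matching it up to a logarithmic factor. The closest work is \citet{ge2025}, to whom the framework and both theorems are due. Our localization lemma condenses two of their ideas: a low sublevel set must contain a global minimizer, and convexity of $R$ rules out the wrong minimizers. We use none of their results, and we know of no other proof of their theorems.

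\paragraph{Regularized maximum likelihood estimation}
Proving consistency and then linearizing the score equation is the classical method of \citet{cramer1946}; see \citet[Chapter~5]{vaart1998}. Our local step is an instance of it. \citet{spokoiny2024,spokoiny2025} gives sharp finite-sample expansions of this kind for convex penalized problems. Selection among minimizers by a vanishing penalty is also classical \citep{attouch1996}. For nonconvex losses, \citet{zekhnini2026} bound the distance from the empirical minimizers to the set of population minimizers. A bound on the target risk requires, in addition, that one particular point of that set be selected.

\paragraph{H\"older error bounds}
The vanishing-gap condition is a H\"older error bound for $R$ on the set of source minimizers. Such bounds are normally stated with exponents in $(0,1]$, as in \citet{liu2020}, and it is elementary that a Lipschitz function admits a larger exponent only in degenerate cases. We have not seen this observation applied to the theorem of \citet{ge2025}.

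\section{Preliminaries}

We work in the setting of \citet{ge2025}. The source and target distributions of $(x,y)$ may have different covariate marginals, but they share the conditional density $f(y\mid x;\bs)$ from a family indexed by $\beta\in\bbR^d$. Given $n\ge2$ independent source samples $(x_i,y_i)$, define
\[
\ell(x,y,\beta):=-\log f(y\mid x;\beta),\qquad
\ell_n(\beta):=\frac1n\sum_{i=1}^n\ell(x_i,y_i,\beta),\qquad
\eps:=\sqrt{\frac{\log n}{n}}.
\]
The source and target excess risks are
\[
F(\beta):=\bbE_S[\ell(x,y,\beta)-\ell(x,y,\bs)],\qquad
\cE(\beta):=\bbE_T[\ell(x,y,\beta)-\ell(x,y,\bs)].
\]
Both are averaged Kullback--Leibler divergences, so both are minimized at $\bs$. Their Hessians at $\bs$ are the Fisher information matrices $\cI_S,\cI_T\succeq0$. As in \citet{ge2025}, the likelihood is regular: derivatives commute with expectations, and the source score $\nabla\ell(x,y,\bs)$ has mean zero and covariance $\cI_S$.

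The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $A^\dagger$ the pseudoinverse. We write $c$ for an absolute constant, not always the same one, and $a\lesssim b$ for $a\le cb$.

\section{Main Results}\label{sec:results}

We state the estimator and the common assumptions first, and then the theorem for each regime. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Problem formulation}

Let $\cB_S:=\{\beta:F(\beta)=0\}$ be the set of source minimizers, and let $B_S:=\max_{\beta\in\cB_S}\|\beta\|$. The true parameter $\bs$ is assumed to minimize $R$ over $\cB_S$. The regularized MLE $\bh$ is any global minimizer of
\[
\hat L(\beta):=\ell_n(\beta)+\lambda R(\beta).
\]
Assumptions~\ref{as:A}, \ref{as:B} and~\ref{as:C} are those of \citet{ge2025}.

\begin{assumption}\label{as:A}
The following conditions hold in both regimes.
\begin{enumerate}[label=A.\arabic*,leftmargin=*]
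\item\label{A1} (Concentration) There are $B_0>0$, $B_1,B_2,N\ge0$ and absolute constants $c,\gamma\ge0$ with the following property. For each fixed $A\in\bbR^{d\times d}$ and each $n>N$, with probability at least $1-n^{-20}$,
\begin{gather*}
\sup_{\beta}|\ell_n(\beta)-\bbE\ell_n(\beta)|\le B_0\eps,\qquad
\|\nabla^2\ell_n(\bs)-\cI_S\|\le B_2\eps,\\
\|A\nabla\ell_n(\bs)\|\le c\sqrt{V_A}\,\eps+B_1\|A\|\left|\log\frac{B_1\|A\|}{\sqrt{V_A}}\right|^{\gamma}\eps^2,
\end{gather*}
where $V_A:=n\,\bbE\|A\nabla\ell_n(\bs)\|^2=\Tr(A\cI_SA^\top)$.

\item\label{A2} (Lipschitz Hessian) We have $\|\nabla^3\ell(x,y,\beta)\|\le B_3$ for all $y$, all $\beta$, and all $x$ in the source or target support.

\item\label{A3} (Gap between minima) For some $G>0$, we have $F\ge G$ outside a bounded set and at every local minimizer of $F$ that is not in $\cB_S$.

\item\label{A4} (Simplicity measure) The function $R$ is convex, $R\ge R(0)=0$, and $\nabla R$ is $L$-Lipschitz.
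\end{enumerate}
\end{assumption}

The absolute value around the logarithm can only weaken Assumption~\ref{A1}. To state the sample size requirements, we collect the problem parameters in one number:
\[
K:=\max\Big\{1,\ \alpha^{-1},\ G^{-1},\ L,\ B_0,\dots,B_3,\ B_S,\ R(\bs),\ \|\cI_S^\dagger\nabla R(\bs)\|,\ \Tr(\cI_S^\dagger),\ \frac{1}{\Tr(\cI_T\cI_S^\dagger)}\Big\}.
\]
Here $\alpha$ is the curvature constant in Assumption~\ref{as:B} or~\ref{as:C}. The last entry is at most $\|\cI_T^{1/2}\cI_S^\dagger\cI_T^{1/2}\|^{-1}$, which is the parameter used by \citet{ge2025}.

\subsection{Constant gap scenario}

\begin{assumption}\label{as:B}
The source minimizers are nondegenerate, and $\bs$ is the simplest by a margin.
\begin{enumerate}[label=B.\arabic*,leftmargin=*]
\item\label{B1} For some $\alpha>0$, we have $\nabla^2F(\beta_0)\succeq\alpha I_d$ at every $\beta_0\in\cB_S$.
\item\label{B2} The gap $\Delta:=\inf\{R(\beta_0)-R(\bs):\beta_0\in\cB_S\setminus\{\bs\}\}$ is positive, where $\inf\emptyset=\infty$.
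\end{enumerate}
\end{assumption}

We allow $\lambda$ to be tuned to any lower bound $\delta$ on the gap. This costs nothing in the proof and lets one theorem serve both regimes.

\begin{theorem}\label{thm:gap}
Suppose that Assumptions~\ref{as:A} and~\ref{as:B} hold. Take $0<\delta\le\Delta$ and $\lambda=\frac{8B_0}{\delta}\sqrt{\frac{\log n}{n}}$. If $n>N$ and
\begin{equation}\label{eq:threshold}
\frac{n}{\log n}\ge cK^{16}\max\{1,\delta^{-6}\},
\end{equation}
then, with probability at least $1-n^{-10}$,
\[
\cE(\bh)\le c\left(\frac{\Tr(\cI_T\cI_S^{-1})\log n}{n}
+\frac{B_0^2\,\|\cI_T^{1/2}\cI_S^{-1}\nabla R(\bs)\|^2\log n}{\delta^2n}\right).
\]
\end{theorem}

The choice $\delta=\Delta$ gives the constant-gap theorem of \citet{ge2025}. One entry of $K$, namely $\Tr(\cI_S^{-1})$, is missing from the list of parameters printed in their statement. It does enter their explicit threshold $N^\star$, which is at least $\Tr(\cI_S^{-1})^{9/2}$. To confirm that nothing is lost, Appendix~\ref{sec:compare} checks that our proof also works with $N^\star$ itself in place of~\eqref{eq:threshold}.

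\subsection{Vanishing gap scenario}

\begin{assumption}\label{as:C}
The source minimizers form a manifold on which simplicity controls the distance to $\bs$.
\begin{enumerate}[label=C.\arabic*,leftmargin=*]
\item\label{C1} The set $\cB_S$ is a compact $C^1$ submanifold of $\bbR^d$ of dimension $d_S$.
\item\label{C2} At every $\beta_0\in\cB_S$, the Hessian $\nabla^2F(\beta_0)$ has rank $d-d_S$, and its nonzero eigenvalues are at least $\alpha>0$.
\item\label{C3} There are $\tau\ge9$ and $\Delta_{\max}\in(0,1)$ such that $\|\beta_0-\bs\|\le(R(\beta_0)-R(\bs))^\tau$ whenever $\beta_0\in\cB_S$ and $R(\beta_0)-R(\bs)\le\Delta_{\max}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:nogap}
Suppose that Assumptions~\ref{as:A} and~\ref{as:C} hold. Take $\lambda=\frac{8B_0}{\Delta_{\max}}\sqrt{\frac{\log n}{n^{1-2/(3\tau)}}}$. If $n>N$ and $n\ge cK^{24}\Delta_{\max}^{-9}$, then, with probability at least $1-n^{-10}$,
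\[
\cE(\bh)\le c\left(\frac{\Tr(\cI_T\cI_S^{\dagger})\log n}{n}
+\frac{B_0^2\,\|\cI_T^{1/2}\cI_S^{\dagger}\nabla R(\bs)\|^2\log n}{\Delta_{\max}^2\,n^{1-\frac{2}{3\tau}}}\right).
\]
\end{theorem}

This is the vanishing-gap theorem of \citet{ge2025}. Their statement asks for a threshold polynomial in a list of parameters that includes $\Tr(\cI_S)$. Since $\Tr(\cI_S^\dagger)\le\alpha^{-2}\Tr(\cI_S)$, ours is bounded by such a polynomial. It differs from the one computed in their appendix and does not depend on $\tau$.

The theorem reduces to Theorem~\ref{thm:gap} through the following fact.

\begin{proposition}\label{prop:gap}
Assumptions~\ref{A4} and~\ref{as:C} imply Assumption~\ref{as:B}, with the same $\alpha$ and with
\[
\Delta\ge\Delta_0:=\min\big\{\Delta_{\max},\ (LB_S)^{-1/(\tau-1)}\big\}.
\]
\end{proposition}

The proposition also explains the two differences between the theorems.
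\begin{itemize}
\item \textbf{The pseudoinverse.} Under these assumptions $\cI_S$ is invertible, so $\cI_S^\dagger=\cI_S^{-1}$.
\item \textbf{The slower rate.} The factor $n^{2/(3\tau)}$ comes only from the choice of $\lambda$. Under the same assumptions, Theorem~\ref{thm:gap} with $\delta=\Delta_0$ gives excess risk $O(\log n/n)$.
\end{itemize}

\section{Conclusion}

Both guarantees of \citet{ge2025} follow from one argument. Uniform concentration and the penalty place the estimator near the simplest source minimizer, and the first-order condition then determines its target risk.

\paragraph{Discussion on continua of minimizers}
Assumption~\ref{as:C} was meant to allow a continuum of source minimizers through $\bs$, but Proposition~\ref{prop:gap} shows that it excludes one. The same reasoning applies to every exponent $\tau>1$. A result covering such a continuum would need a different hypothesis, and we make no claim about that setting.

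\appendix
\section{Proofs for Section~\ref{sec:results}}\label{sec:proofs}

Both proofs use one consequence of Assumption~\ref{A4}. Since $0$ minimizes $R$, we have $\nabla R(0)=0$, and hence $\|\nabla R\|\le LB_S$ on $\cB_S$. By convexity,
\begin{equation}\label{eq:lip}
R(\beta_0)\le R(\beta)+LB_S\|\beta-\beta_0\|\qquad\text{for all }\beta_0\in\cB_S,\ \beta\in\bbR^d.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gap}}

Let $W:=\cI_T^{1/2}\cI_S^{-1}$. We work on the event that the inequalities of Assumption~\ref{A1} hold for both $A=\cI_S^{-1}$ and $A=W$. Its probability is at least $1-2n^{-20}\ge1-n^{-10}$. The two variances $V_A$ are $\Tr(\cI_S^{-1})$ and $\Tr(\cI_T\cI_S^{-1})$, respectively. Define
\begin{gather*}
w:=\eps\sqrt{\Tr(\cI_S^{-1})}+\lambda\|\cI_S^{-1}\nabla R(\bs)\|,\qquad
v:=\eps\sqrt{\Tr(\cI_T\cI_S^{-1})}+\lambda\|W\nabla R(\bs)\|,\\
\eta:=\lambda R(\bs)+3B_0\eps,\qquad r:=\sqrt{3\eta/\alpha},\qquad
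\rho:=B_2\eps+\lambda L+B_3w.
\end{gather*}
The theorem asserts that $\cE(\bh)\lesssim v^2$. Write $x_A:=B_1\|A\|/\sqrt{V_A}$. The threshold~\eqref{eq:threshold} is used only through the following inequalities, which we verify at the end:
\begin{gather}
\eta\le G,\qquad B_3r\le\alpha/2,\qquad LB_Sr\le\delta/2,\label{eq:S1}\\
\eps\,x_A|\log x_A|^\gamma\le1\quad\text{for }A\in\{\cI_S^{-1},W\},\label{eq:S2}\\
\|\cI_S^{-1}\|\rho\le1/4,\qquad \|W\|\rho w\le v,\qquad B_3w^3\le v^2.\label{eq:S3}
\end{gather}

\begin{lemma}\label{lem:local}
If $\hat L(\beta)\le\hat L(\bs)$, then $\|\beta-\bs\|<r$. In particular, $\hat L$ attains its minimum.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Concentration of $\ell_n$ at $\beta$ and at $\bs$ gives
\begin{equation}\label{eq:basic}
F(\beta)+\lambda R(\beta)\le\lambda R(\bs)+2B_0\eps<\eta.
\end{equation}
Let $U$ be the connected component of the open set $\{F<\eta\}$ that contains $\beta$. It is bounded because $\eta\le G$, and $F=\eta$ on its boundary. So the minimum of $F$ over $\overline U$ is attained at some $\beta_0\in U$. This is a local minimizer of $F$ with value below $G$, and Assumption~\ref{A3} gives $\beta_0\in\cB_S$.

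On the sphere of radius $r$ around $\beta_0$, Taylor's theorem with Assumptions~\ref{A2} and~\ref{B1} gives
\[
F\ge\frac{\alpha r^2}{2}-\frac{B_3r^3}{6}\ge\frac{\alpha r^2}{3}=\eta.
\]
The connected set $U$ contains the center and misses the sphere, so $\|\beta-\beta_0\|<r$.

It remains to show that $\beta_0=\bs$. If $\delta=\infty$, then $\cB_S=\{\bs\}$. Otherwise $\lambda>0$, and~\eqref{eq:basic} gives $R(\beta)\le R(\bs)+2B_0\eps/\lambda=R(\bs)+\delta/4$. By~\eqref{eq:lip} and~\eqref{eq:S1},
\[
R(\beta_0)-R(\bs)\le\delta/4+LB_Sr<\delta\le\Delta,
\]
and Assumption~\ref{B2} forces $\beta_0=\bs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $u:=\bh-\bs$ and $q:=\nabla\ell_n(\bs)+\lambda\nabla R(\bs)$. Assumption~\ref{A1} and~\eqref{eq:S2} give $\|A\nabla\ell_n(\bs)\|\lesssim\eps\sqrt{V_A}$ for both choices of $A$. Therefore
\[
\|\cI_S^{-1}q\|\lesssim w,\qquad \|Wq\|\lesssim v.
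\]
Expanding the equation $\nabla\hat L(\bh)=0$ around $\bs$ gives
\begin{equation}\label{eq:score}
\cI_Su=-q-e,\qquad \|e\|\le\Big(B_2\eps+\lambda L+\frac{B_3}{2}\|u\|\Big)\|u\|.
\end{equation}
The three terms come from $\nabla^2\ell_n(\bs)-\cI_S$, the increment of $\lambda\nabla R$, and the Taylor remainder of $\nabla\ell_n$.

By Lemma~\ref{lem:local}, \eqref{eq:S1} and~\eqref{eq:S3},
\[
\|\cI_S^{-1}e\|\le\Big(\|\cI_S^{-1}\|\rho+\frac{B_3r}{2\alpha}\Big)\|u\|\le\frac12\|u\|.
\]
Multiplying~\eqref{eq:score} by $\cI_S^{-1}$ thus gives $\|u\|\le2\|\cI_S^{-1}q\|\lesssim w$, and hence $\|e\|\lesssim\rho w$. Multiplying it by $W$ instead gives
\[
\|\cI_T^{1/2}u\|\le\|Wq\|+\|W\|\|e\|\lesssim v+\|W\|\rho w\le2v.
\]
Since $\cE$ and its gradient vanish at $\bs$, we obtain the desired bound:
\[
\cE(\bh)\le\frac12\|\cI_T^{1/2}u\|^2+\frac{B_3}{6}\|u\|^3\lesssim v^2+B_3w^3\le2v^2.
\]

We finish by deriving \eqref{eq:S1}--\eqref{eq:S3} from~\eqref{eq:threshold}. Let $\bar\delta:=\min\{1,\delta\}$ and $h:=K^2\eps/\bar\delta$. The definitions and the inequality $V_A\ge\alpha\|A\|^2$ give
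\[
\eta,\,w\lesssim h,\qquad r^2,\,\rho\lesssim Kh,\qquad x_A^2\le K^3,\qquad
\frac{\max\{1,\|W\|\}}{v}\le\frac{\sqrt K}{\eps}.
\]
Using also $x|\log x|^\gamma\lesssim1+x^2$, we find
\begin{gather*}
\frac{\eta}{G}\lesssim Kh,\qquad
\Big(\frac{B_3r}{\alpha}\Big)^2\lesssim K^5h,\qquad
\Big(\frac{LB_Sr}{\delta}\Big)^2\lesssim\frac{K^5h}{\bar\delta^2},\qquad
\eps\,x_A|\log x_A|^\gamma\lesssim Kh,\\
\|\cI_S^{-1}\|\rho\lesssim K^2h,\qquad
\frac{\|W\|\rho w}{v}\lesssim\frac{K^{7/2}h}{\bar\delta},\qquad
\frac{B_3w^3}{v^2}\lesssim\frac{K^6h}{\bar\delta^2}.
\end{gather*}
Every right-hand side is at most $K^6h/\bar\delta^2=K^8\eps/\bar\delta^3$. By~\eqref{eq:threshold} this is at most $c^{-1/2}$, so all the required inequalities hold when the constant in~\eqref{eq:threshold} is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nogap}}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
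Let $\beta_0\in\cB_S\setminus\{\bs\}$ and $t:=R(\beta_0)-R(\bs)\ge0$. Suppose that $t\le\Delta_{\max}$. Assumption~\ref{C3} gives $t^\tau\ge\|\beta_0-\bs\|>0$, and then~\eqref{eq:lip} gives
\[
0<t\le LB_S\|\beta_0-\bs\|\le LB_S\,t^\tau.
\]
Hence $t\ge(LB_S)^{-1/(\tau-1)}$. This proves $\Delta\ge\Delta_0>0$.

As $R$ is continuous, $\bs$ is therefore an isolated point of $\cB_S$. A manifold with an isolated point has dimension zero, so $d_S=0$. Assumption~\ref{C2} is then Assumption~\ref{B1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
By Proposition~\ref{prop:gap}, Assumption~\ref{as:B} holds and $\cI_S^\dagger=\cI_S^{-1}$. Set
\[
\delta:=\Delta_{\max}\,n^{-1/(3\tau)}.
\]
With this $\delta$, the regularization parameter and the bound of Theorem~\ref{thm:gap} are exactly those of Theorem~\ref{thm:nogap}. We check the two conditions on $\delta$.

First, $\tau\ge9$ and $n\ge K^8$ give $n^{(\tau-1)/(3\tau)}\ge n^{1/4}\ge LB_S$, so $\delta\le\Delta_0\le\Delta$. Second, $\delta<1$ and $\log n\le9n^{1/9}$, so
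\[
\frac{n\delta^6}{\log n}=\frac{\Delta_{\max}^6\,n^{1-2/\tau}}{\log n}\ge\frac{\Delta_{\max}^6\,n^{2/3}}{9},
\]
and~\eqref{eq:threshold} follows from $n\ge cK^{24}\Delta_{\max}^{-9}$.
\end{proof}

\section{Comparison with the Original Constant-Gap Threshold}\label{sec:compare}

This appendix is not needed for the theorems above. It checks that, for $\delta=\Delta$, conditions \eqref{eq:S1}--\eqref{eq:S3} also follow from $n\ge c\max\{1,N^\star\}$. Here $N^\star=\max\{N_1^\star(\log N_1^\star)^2,N_2^\star\}$ is the explicit threshold at the end of Appendix~C.1 of \citet{ge2025}. Put
\[
m:=\|\cI_S^{-1}\|,\qquad \tilde\kappa:=\frac{\Tr(\cI_S^{-1})}{m}\ge1,\qquad
\kappa:=\frac{V_W}{\|\cI_T^{1/2}\cI_S^{-1}\cI_T^{1/2}\|}\ge1,
\]
and note that $\|W\|^2\le mV_W/\kappa$.

For large $c$, the product $N_1^\star\eps^2$ is as small as we wish. We use the following entries of the maximum that defines $N_1^\star$.
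\begin{itemize}
\item The first is of order $(\alpha^{-2}D^{-4}+G^{-2})\eta^2/\eps^2$, where $D=\min\{\Delta/(4LB_S),\,\alpha/(2B_3)\}$. It gives $\eta\le G$ and $r\le D$, and hence~\eqref{eq:S1}.
\item Two have the form $y^2|\log y|^{2\gamma}$, with $y=B_1\sqrt{m/\tilde\kappa}=x_{\cI_S^{-1}}$ and $y=B_1\sqrt{m/\kappa}\ge x_W$. They give~\eqref{eq:S2}, since $x|\log x|^\gamma$ is bounded on $(0,1]$ and increasing on $[1,\infty)$.
\item The last two are $B_3^2\Tr(\cI_S^{-1})^3V_W^{-2}$ and $B_3^2(\lambda/\eps)^2\|\cI_S^{-1}\nabla R(\bs)\|^6\|W\nabla R(\bs)\|^{-4}$. They give $B_3w^3\le v^2$.
\end{itemize}

The entries of $N_2^\star$ give
\[
w\lesssim n^{1/9}\eps,\qquad B_2\lesssim n^{1/9}B_3,\qquad
\lambda Lw^2\lesssim n^{1/3}\eps^3,\qquad B_3\lesssim n^{1/8}\min\{\kappa,\tilde\kappa\}.
\]
Hence $\rho w^2\lesssim(1+B_3)n^{1/3}\eps^3\lesssim n^{11/24}\eps^3\min\{\kappa,\tilde\kappa\}$. Since $n^{11/24}\eps\to0$, we have $\rho w^2\le\frac14\eps^2\min\{\kappa,\tilde\kappa\}$ for $n\ge c$. Using $w^2\ge m\tilde\kappa\eps^2$, we conclude that
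\[
m\rho\le\frac{\rho w^2}{\tilde\kappa\eps^2}\le\frac14,\qquad
\|W\|^2\rho^2w^2\le V_W\,(m\rho)\,\frac{\rho w^2}{\kappa}\le V_W\eps^2\le v^2.
\]
These are the remaining two inequalities of~\eqref{eq:S3}.

\end{document}
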